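# Optimal Nested Alternating Minimization Algorithms for Non-Convex Problems with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the randomized first-order complexity of minimizing a smooth non-convex function block-wise, when the function is strongly convex in each of arbitrarily many blocks. Let $\kappa$ be the condition number and $\Delta$ the initial optimality gap. We give a nested alternating minimization algorithm that uses $O(\kappa^{3/5}\Delta/\varepsilon)$ gradients to find a point that no single block can improve by more than $\varepsilon$. The bound does not depend on the number of blocks. We then prove that no randomized first-order method can improve the exponent $3/5$. Finally, we show that methods which re-solve an exactly minimized block before every gradient evaluation need $\Omega(\kappa\Delta/\varepsilon)$ gradients. Hence the advantage of nested iterations over such methods is polynomial.

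## 1 Introduction

Many non-convex problems become convex once all but one block of variables is fixed. Alternating Minimization (AM) exploits this structure, but its sub-problems usually have to be solved approximately. One option is a single descent step per sub-problem, as in [1, 3]. Gur, Sabach and Shtern [13] studied another option, Nested Alternating Minimization (NAM), in which each sub-problem receives several iterations of a method such as Nesterov's Accelerated Gradient (AG) [19]. They proved global convergence of NAM and observed in experiments that it outperforms the one-iteration method of [1]. Their analysis is asymptotic, so it leaves open how much inner iterations can gain and how they should be distributed among the blocks. This paper answers both questions in the worst case.

### 1.1 Complexity of Block-wise Minimization

The natural target of AM is a point at which every sub-problem is solved. We ask for accuracy $\varepsilon$ in every sub-problem, at one common point. Equivalently, we seek an $\varepsilon$-Nash equilibrium of the game whose players are the blocks and whose potential is the objective.

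Two bounds follow from standard arguments.

- Gradient descent needs $O(\kappa\Delta/\varepsilon)$ gradients. It works by making the whole gradient small, a task for which it is optimal on general smooth functions [6].
- Running AG on each of the $p$ sub-problems and accepting the best improvement, as in [7], needs $O(p\sqrt\kappa\,\Delta/\varepsilon)$ gradients. This gains nothing once $p\ge\sqrt\kappa$.

Accelerated versions of AM [9, 12] obtain their faster rates under joint convexity. The analysis in [15] is local, and [16] bounds the cost of approximate stationarity. Lower bounds for weakly convex problems [22] exhibit the usual square root of a condition number. To our knowledge, no bound better than $\kappa\Delta/\varepsilon$ was known uniformly in $p$, and the bound $\sqrt\kappa\,\Delta/\varepsilon$ had not been excluded.

### 1.2 Optimal Nested Algorithms

Our main result is that the complexity, in the worst case over the number of blocks, is

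$$\kappa^{3/5}\,\frac{\Delta}{\varepsilon}\qquad\text{up to powers of }\log\kappa .$$

In Section 2 we give a stopping rule that charges inner iterations to the decrease they produce. In Section 3 we add a screening step that discards all but about $\kappa^{1/5}$ blocks, and obtain the upper bound (Theorem 1). Section 4 proves the matching lower bound for all randomized first-order methods (Theorem 2). Section 5 shows that one-iteration methods cannot improve on $\kappa\Delta/\varepsilon$, even with a single inexact block (Theorem 3).

Several ingredients come from earlier work. Testing AG against its promised progress is the idea of [5], and returning a random iterate follows [10]. The screening step uses the minimum-norm update of [21], the bisection of [17], and the averaging of gradients along a short trajectory as in [8]. The lower bounds use smoothed max-chains [14, 18], random hidden directions [20], gates [6] and a radial wall [4].

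## 2 A Stopping Rule for Inner Iterations

We consider the model

$$\min_{z,u}\ \{F(z,u)\equiv G(z,u)+g_0(u)\},\qquad z=(z_1,\dots,z_p),$$

where $g_0$ is proper and lower semi-continuous. The block $u$ is minimized exactly, and it may be absent. The following assumption is the setting of the nested blocks in [13], with global constants.

**Assumption 1.** For every $u$, the function $G(\cdot,u)$ has an $L$-Lipschitz gradient and is $\sigma$-strongly convex in each $z_i$ separately. For every $z$, the function $F(z,\cdot)$ has a minimizer. The starting point satisfies $F(z^0,u^0)-\inf F\le\Delta$.

We set $\kappa=L/\sigma$, fix $0<\varepsilon\le\Delta$, and put $r=\sqrt{2\varepsilon/\sigma}$. A *query* at $(z,u)$ returns $F(z,u)$, the full gradient $\nabla_zG(z,u)$, and a minimizer of $F(z,\cdot)$.

**Definition 1.** [Approximate block minimizer]. A point of $\operatorname{dom}F$ is an *$\varepsilon$-block minimizer* if changing only one of $z_1,\dots,z_p,u$ cannot decrease $F$ by more than $\varepsilon$.

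In this section, $\varphi$ is the partial function of one sub-block $z_i$, and $y^0$ is the current value of that sub-block.

**Lemma 1.** *If $\varphi(y^0)-\min\varphi>\varepsilon$, then $\varphi(y^0)-\varphi(y^0+v)\ge\varepsilon$ for some $v$ with $\|v\|\le r$.*

*Proof.* Let $y^*$ be the minimizer and $R=\|y^*-y^0\|$. If $R\le r$, take $v=y^*-y^0$. Otherwise take $v=(r/R)(y^*-y^0)$. By convexity and quadratic growth, the decrease is at least $(r/R)\sigma R^2/2\ge\varepsilon$. □

The AG iterates $y^1,y^2,\dots$, recalled in the Appendix, satisfy

$$\varphi(y^j)\le\varphi(y)+\frac{2L\|y-y^0\|^2}{j^2}\qquad\text{for every }y. \tag{1}$$

Put $\tau_j=\min\{1,j^2/(16\kappa)\}$.

**Algorithm 1** (Inner loop). For $j=1,2,\dots$:

1. Compute $y^j$.
2. If $\varphi(y^0)-\varphi(y^j)<\tau_j\varepsilon/4$, return $y^{j-1}$.
3. If $\tau_j=1$, return $y^j$.

**Lemma 2.** *Suppose that Algorithm 1 stops at iteration $j$ and decreases $\varphi$ by $\delta$. Then*

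(i) *$\delta\ge0$ and $j\le1+8\sqrt{\kappa\delta/\varepsilon}$;*

(ii) *$\delta\ge\varphi(y^0)-\varphi(y^0+v)-\varepsilon/2$ whenever $\|v\|\le r$.*

*Proof.* For either exit we have $\tau_{j-1}<1$ and $\delta\ge\tau_{j-1}\varepsilon/4=(j-1)^2\varepsilon/(64\kappa)$. This proves (i).

Let $\Theta=\varphi(y^0)-\varphi(y^0+v)$. Convexity and (1) with $y=y^0+\tau_jv$ give

$$\varphi(y^0)-\varphi(y^j)\ge\tau_j\Theta-4\kappa\varepsilon\tau_j^2/j^2\ge\tau_j(\Theta-\varepsilon/4).$$

An exit at step 2 therefore forces $\Theta<\varepsilon/2$, while an exit at step 3 gives $\delta\ge\Theta-\varepsilon/4$. Both imply (ii). □

## 3 Nested Alternating Minimization with Screening

### 3.1 Screening the Sub-blocks

Fix $u$ and write $f=F(\cdot,u)$. Set

$$q=\lceil\kappa^{1/5}\rceil,\qquad \gamma=\frac{\sqrt{L\varepsilon}}{4q^2},\qquad D=\frac{q\gamma}{L}.$$

**Algorithm 2** (Screening at $z$). Start with $w=z$ and $\bar g=\nabla f(z)$. While $\|\bar g\|>\gamma$ and $w$ has moved fewer than $q$ times:

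1. Put $e=\bar g/\|\bar g\|$ and $\psi(s)=f(w-se)-f(w)+s\gamma/2$. If $\psi(D)\le0$, move $w$ to $w-De$ and skip steps 2 and 3.
2. Bisect $[0,D]$ to find $s<s'\le s+\gamma/(4L)$ with $\psi(s)\le0<\psi(s')$. Put $y=w-se$ and $g=\nabla f(y)$.
3. If $\|g\|\ge\sqrt q\,\gamma$, move $w$ to $y-(\sqrt q\,\gamma/L)\,g/\|g\|$. Otherwise replace $\bar g$ by the shortest vector in the segment $[\bar g,g]$.

**Lemma 3.** *Algorithm 2 uses $O(q)$ gradients and $O(q\log 2q)$ function values. It produces either*

(a) *a point $w$ with $f(w)\le f(z)-\varepsilon/(32q^2)$, or*

(b) *points $y^t$ and a probability vector $(\pi_t)$ such that*

$$f(y^t)\le f(z),\qquad L\|y^t-z\|^2\le\varepsilon/4,\qquad \bar g=\sum_t\pi_t\nabla f(y^t),\qquad\|\bar g\|\le\gamma .$$

*Proof.* In step 2 we have $f(y)\le f(w)$. Hence, by the descent lemma, each move decreases $f$ by at least $q\gamma^2/(2L)$, and $q$ moves give (a). Each move has length at most $2D$, so all points $y$ lie within $2qD=\frac12\sqrt{\varepsilon/L}$ of $z$. Since $\bar g$ is always a convex combination of gradients at these points and at $z$, the other exit gives (b).

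It remains to count the replacements of $\bar g$. The mean value theorem on $[s,s']$ and the Lipschitz continuity of $\nabla f$ give $\langle g,e\rangle\le3\gamma/4$. Thus $\langle\bar g,\bar g-g\rangle\ge\|\bar g\|^2/4$. After the first replacement, $\|\bar g\|\le\sqrt q\gamma$. At each later one, the choice $\alpha=\|\bar g\|^2/(16q\gamma^2)$ gives

$$\|\bar g+\alpha(g-\bar g)\|^2\le\|\bar g\|^2-\frac{\alpha}{2}\|\bar g\|^2+4\alpha^2q\gamma^2=\|\bar g\|^2-\frac{\|\bar g\|^4}{64q\gamma^2}.$$

So $\|\bar g\|^{-2}$ grows by at least $1/(64q\gamma^2)$, and there are at most $64q+1$ replacements. Each bisection uses $\lceil\log_24q\rceil$ values. □

In case (b), define

$$\bar z=\sum_t\pi_ty^t,\qquad \mathcal I=\{i:\|\bar g_i\|^2\ge\sigma\varepsilon/4\}.$$

Then $|\mathcal I|\le4\gamma^2/(\sigma\varepsilon)=\kappa/(4q^4)\le q$. Let $\delta_i(y)$ be the decrease obtained at $(y,u)$ by Algorithm 1 on sub-block $i$. Let $\delta_0(y)$ be the decrease obtained by exact minimization in $u$.

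The gradient at $\bar z$ need not be small. Nevertheless, only the blocks in $\mathcal I\cup\{0\}$ matter there.

**Lemma 4.** *If $(\bar z,u)$ is not an $\varepsilon$-block minimizer, then $\sum_t\pi_t\delta_i(y^t)\ge\varepsilon/4$ for some $i\in\mathcal I\cup\{0\}$.*

*Proof.* Suppose first that sub-block $i$ can improve $F$ by more than $\varepsilon$. Take $v$ from Lemma 1, extended by zero to the other sub-blocks, and put $\Theta(y)=f(y)-f(y+v)$. The gradient of $\Theta$ is $2L$-Lipschitz, and its linear term at $\bar z$ averages to zero. Therefore

$$\sum_t\pi_t\Theta(y^t)\ge\Theta(\bar z)-L\sum_t\pi_t\|y^t-\bar z\|^2\ge\varepsilon-L\sum_t\pi_t\|y^t-z\|^2\ge\frac{3\varepsilon}4. \tag{2}$$

Convexity in $z_i$ gives $\Theta(y)\le-\langle\nabla f(y),v\rangle$. Hence $r\|\bar g_i\|\ge3\varepsilon/4$, which implies $i\in\mathcal I$. The claim now follows from (2) and Lemma 2(ii).

If instead some $u'$ improves $F$ by more than $\varepsilon$, then (2) holds for $\Theta(y)=F(y,u)-F(y,u')$, and $\delta_0\ge\Theta$. □

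### 3.2 Complexity of the Algorithm

**Algorithm 3** (NAM with screening). Let $T=\lceil40(q+1)\Delta/\varepsilon\rceil$. For $k=1,\dots,T$:

1. Run Algorithm 2 at $z$. As long as it ends in case (a), set $z=w$ and repeat.
2. Record $x^k=(\bar z,u)$.
3. Draw $t$ according to $\pi$, and independently draw $i$ uniformly from $\mathcal I\cup\{0\}$. Set $z=y^t$.
4. If $i=0$, minimize exactly in $u$. Otherwise update $z_i$ by Algorithm 1.

Return $x^k$ for a uniformly random $k\in\{1,\dots,T\}$.

**Theorem 1.** [Upper bound]. *Under Assumption 1, Algorithm 3 returns an $\varepsilon$-block minimizer with probability at least $9/10$. For every $p$, it uses $O(\kappa^{3/5}\Delta/\varepsilon)$ gradients, $O(\kappa^{3/5}\log(2\kappa)\Delta/\varepsilon)$ function values and $O(\kappa^{1/5}\Delta/\varepsilon)$ exact minimizations.*

*Proof.* The value at the current point never increases. By Lemma 4, if $x^k$ is not an $\varepsilon$-block minimizer, then step 4 decreases $F$ by at least $\varepsilon/(4(q+1))$ in conditional expectation. The expected number of such $k$ is therefore at most $4(q+1)\Delta/\varepsilon\le T/10$.

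Case (a) occurs at most $32q^2\Delta/\varepsilon$ times, and case (b) occurs $T$ times. So screening costs $O(q^3\Delta/\varepsilon)$ gradients. By Lemma 2(i) and the Cauchy–Schwarz inequality, the inner loops cost at most

$$T+8\sqrt{\kappa T\Delta/\varepsilon}=O\big((q+\sqrt{q\kappa})\Delta/\varepsilon\big).$$

Both costs are $O(\kappa^{3/5}\Delta/\varepsilon)$. The count of function values follows from Lemma 3, and there are at most $T$ exact minimizations. □

*Remark 1.* With few blocks, screening can be omitted: take the single point $y^1=z$ and $\mathcal I=\{1,\dots,p\}$, and replace $q$ by $p$ in $T$. The same proof gives $O((p+\sqrt{p\kappa})\Delta/\varepsilon)$ *partial* gradients.

## 4 A Matching Lower Bound

### 4.1 Auxiliary Functions

Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $C_0=\max|\chi''|$. By the *curvature* of a function we mean the Lipschitz constant of its gradient.

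We need a truncated product. Put $\phi(t)=t-h(t-1)$, and for $\xi,\eta\ge0$ define

$$\Pi(\xi,\eta)=\phi(\xi)\phi(\eta)+2h(\xi-1)+2h(\eta-1),\qquad \Pi_{A,B}(\xi,\eta)=AB\,\Pi(\xi/A,\eta/B).$$

Since $\min\{t,1\}\le\phi(t)\le\frac32$ and $\partial_\eta\Pi=\phi(\xi)+(2-\phi(\xi))h'(\eta-1)$, we have:

(P1) $\Pi_{A,B}$ is non-negative, and it is convex and non-decreasing in each argument. It equals $\xi\eta$ on $[0,A]\times[0,B]$, and $\partial_\eta\Pi_{A,B}\ge\min\{\xi,A\}$.

(P2) Its derivatives in $\xi$ and $\eta$ are $O(B)$ and $O(A)$. Its second derivatives in $\xi\xi$, $\xi\eta$ and $\eta\eta$ are $O(B/A)$, $O(1)$ and $O(A/B)$.

Given finitely many *slopes* $a_i\ge1$, define *offsets* by $o_1=1$ and $o_{i+1}=o_i+2a_i^2$, and put $\ell_i(y)=-a_iy_i-o_i$. The *chain with floor $-c$* is

$$m_c(y)=\max\Big\{-c+\sum_i\big[\mu_i(\ell_i(y)+c)-\tfrac12a_i^2\mu_i^2\big]:\ \mu\ge0,\ \sum_i\mu_i\le1\Big\}.$$

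**Lemma 5.** *The function $m_c$ is convex and non-increasing in each coordinate. Its curvature is at most $1$, and $\|\nabla m_c\|\le\max_i a_i$. Moreover:*

(i) *$m_c\ge\max\{-c,\ell_i-a_i^2/2\}$ for all $i$, and $m_c=-c$ if all $\ell_i\le-c$.*

(ii) *If $\partial_im_c\ne0$, then $\ell_i>-c$ and $\ell_i>\ell_k-a_k^2$ for all $k$.*

(iii) *If $c\le c'$, then $0\le m_c-m_{c'}\le\min\{c'-c,(a_i^2-\ell_i-c)^+\}$ for all $i$. Where $m_c=m_{c'}$, the gradients also agree.*

*Proof.* The maximized expression is $1$-strongly concave in $(a_i\mu_i)_i$, and $\partial_im_c=-a_i\mu_i$ at the maximizer. This gives the first assertions. Item (i) is immediate from the definition.

The optimality conditions read $a_i^2\mu_i=(\ell_i-\zeta)^+$, where $\zeta\ge-c$, with equality unless $\sum\mu_i=1$. As $\mu_k\le1$, we have $\zeta\ge\ell_k-a_k^2$. This proves (ii).

The function $c\mapsto m_c(y)$ is non-increasing and $1$-Lipschitz. For $c\ge a_i^2-\ell_i$, the optimality conditions force $\sum\mu_k=1$, so it is constant on this range. Finally, the non-negative function $m_c-m_{c'}$ has zero gradient at its zeros. □

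The coordinates will be hidden as follows. Let $v_1,\dots,v_n$ be independent uniform unit vectors in $\mathbb R^d$. For $z=(z^{(1)},\dots,z^{(n)})\in(\mathbb R^d)^n$, put $y_i(z)=\langle v_i,z^{(i)}\rangle$.

**Lemma 6.** *Suppose that a randomized process chooses $M\le d$ points. After choosing a point $z$, it learns $y(z)$ and may have some of the $v_i$ disclosed to it. With probability at least $1-nM\varrho^2/(d\eta^2)$, every chosen point with $\|z\|\le\varrho$ satisfies $|y_i(z)|\le\eta$ for all $v_i$ that were undisclosed when it was chosen.*

*Proof.* Fix $i$, condition on all other randomness, and stop the process when $v_i$ is disclosed. Orthonormalize the successive components $z^{(i)}$, and complete them to $e_1,\dots,e_M$. Each $e_k$ is a function of the preceding products $\langle v_i,e_l\rangle$. By rotational invariance, these $M$ products are distributed as $M$ coordinates of $v_i$. Their sum of squares has mean $M/d$. Apply Markov's inequality and sum over $i$. □

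### 4.2 The Hard Function

Let $q=2^\nu$ be large, and let $\lambda$ be the least power of two with $\lambda\ge\nu^3$. In this section, $o(\cdot)$ refers to $q\to\infty$, and $\tilde O$ hides powers of $\nu$. Define

$$2^J=\lambda q,\quad D_j=2^j\lambda q^3,\quad K=\frac{\lambda q^4}{4},\quad\Gamma=\lambda^2q^5,\quad\sigma=\frac1{\lambda^2\Gamma},\quad\varepsilon=\frac\Gamma2 .$$

The idea is as follows. At every point that a method can reach, some group of $q$ blocks is switched on. One of them can decrease the objective by about $\Gamma$, and the others are decoys. Recognizing a decoy takes $q^2$ queries, and only one block can be tested at a time. The method may instead pass to the next level of groups, but this takes $q$ queries, and there are $q^2$ levels. Either route costs about $q^3\approx\kappa^{3/5}$ queries for a decrease of $O(\Gamma)$.

**Blocks.** There is no block $u$. The blocks form $S$ consecutive *stages*. A stage has $q^2$ consecutive *levels*, a level has $\lambda$ *groups*, and a group has $q$ blocks. One block of each group is *true*, and the others are *decoys*.

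The $N=\lambda q^3$ blocks of a stage are numbered in the order of their levels, using $4\nu$ binary digits. The notation $b<b'$ always refers to blocks of the same stage.

**Coordinates.** Each block has the following coordinates, in the order used by its chain.

- First come $2^Jq$ *ordinary* coordinates. The first $q$ have slope $\sqrt q$, and the others have slope $q$. For $0\le j\le J$, a *flag* $f_{b,j}$ of slope $1$ is inserted directly after ordinary coordinate number $2^jq$.
- Next come $q^2$ *test* coordinates of slope $q$.
- Last comes the *key* $w_b$, of slope $1$.

Flag $j$ has offset $1+2q^2+2j+2(2^j-1)q^3$. Let $c+1$ be the offset of the first test coordinate, so that $4K\le c\le8K$. The key has offset $c'+1$, where $c'=c+2q^4$. Also, $\sum_ia_i^{-2}\le2\lambda$.

On the coordinates of block $b$, put $O_b=m_0$ and $R_b=m_c$. Put $R'_b=m_\Gamma$ if $b$ is true, and $R'_b=m_{c'}$ otherwise. Let

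$$Q_b=R_b-R'_b,\qquad V_b=h(f_{b,0}/K-1),\qquad W_b=q^4h(w_b/q^4-1).$$

Lemma 5(iii), applied to flag $0$ and to the key, gives

$$Q_b=0\ \text{ if }f_{b,0}\le3K,\qquad 0\le Q_b\le\min\{W_b,\Gamma\}+4q^4. \tag{3}$$

**Signals.** For $0\le j\le J$, partition the levels of each stage into intervals of length $2^j$. For such an interval $I$, a digit position $\beta$ and $e\in\{0,1\}$, define the *signal*

$$X_{I,\beta,e}=\frac1{D_j}\sum\{f_{b,j}:\ b\text{ lies in a level of }I\text{ and its digit }\beta\text{ equals }e\}.$$

It *feeds* the level immediately after $I$. In addition, for $1\le t\le q^2/2$, the sum of the keys in levels $2t-1$ and $2t$ of a stage, divided by $D_0$, is a signal that feeds level $t$ of the next stage. Signals that would feed stage $S+1$ are *terminal*.

Each level is fed by at most $8\nu(J+1)+1\le\lambda$ signals. Assign them to distinct groups of that level, and let $X_{\mathcal G}$ be the signal assigned to group $\mathcal G$. One group of the very first level gets $X_{\mathcal G}\equiv2$, and all other unassigned groups get $X_{\mathcal G}\equiv0$. Each block occurs in $O(\nu^2)$ signals, and every signal satisfies

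$$\|\nabla X\|^2\le q^{-5}. \tag{4}$$

**The objective.** Put

$$\omega_b=\prod_{b'>b}\big(1-\chi(f_{b',0}/K)\big),\qquad P_b=O_b-R_b+\omega_bQ_b,\qquad A_{\mathcal G}=\sum_{b\in\mathcal G}h(f_{b,0}-1).$$

Since $0\le P_b\le O_b-R'_b$, Lemma 5(iii) and $qc'\le\Gamma$ give

$$0\le\sum_{b\in\mathcal G}P_b\le\min\{A_{\mathcal G},2\Gamma\}+3q^3. \tag{5}$$

By (3), we also have:

(U) Near any point, all but at most one of the functions $\omega_bQ_b$ of a given stage vanish identically. The only possible exception is the last block with $f_{b,0}\ge3K$.

With $B_j=2\Gamma/D_j$, define $H=H_1+\dots+H_5$ by

$$\begin{aligned}
H_1&=\sum_{\mathcal G}\sum_{b\in\mathcal G}\big[O_b-\chi(X_{\mathcal G})P_b\big],\\
H_2&=C_0\sum_{\mathcal G}\big[\Pi_{2\Gamma,2}\big(A_{\mathcal G},h(2-X_{\mathcal G})\big)+3q^3h(X_{\mathcal G}-1)\big],\\
H_3&=C_0\sum_b\Big[4q^4V_b+\sum_{b'<b}\Pi_{\Gamma,\Gamma/K}(W_{b'},V_b)\Big],\\
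H_4&=\sum_j\sum_{|I|=2^j}\sum_\beta D_j\,\Pi_{B_j,B_j}\big(h(X_{I,\beta,0}-2),h(X_{I,\beta,1}-2)\big),\\
H_5&=\sum_{f\text{ a flag or a key}}q^6h\big(-(f+1)/q^3\big).
\end{aligned}$$

The term $H_1$ switches groups on. The terms $H_2$ and $H_3$ restore block-wise convexity. The term $H_4$ prevents the gains of many blocks from adding up, and $H_5$ limits cancellation within signals.

### 4.3 Properties of the Function

**Lemma 7.** *The function $H$ is Lipschitz continuous and convex in each block. Its curvature is $\tilde O(1)$, uniformly in $S$.*

*Proof.* Fix a block $b$. Its own summand in $H_1$ is a convex combination of $O_b,R_b,R'_b$, with weights that do not depend on that block. By (P1), every term of $H_2,\dots,H_5$ is convex in $b$, since $b$ enters at most one argument of each $\Pi$. The other summands of $H_1$ depend on $b$ in two mutually exclusive ways.

First, a group $\mathcal G$ in a later level depends on $b$ only through the linear function $X_{\mathcal G}$. By (5), the second derivative of its contribution with respect to $X_{\mathcal G}$ is at least $-C_0(\min\{A_{\mathcal G},2\Gamma\}+3q^3)$ on $(1,2)$, and it vanishes elsewhere. By (P1), the $\mathcal G$-summand of $H_2$ compensates for this.

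Second, the blocks $b'<b$ depend on $b$ only through $\omega_{b'}$. Together they contribute a constant plus $Z\chi(f_{b,0}/K)$, where $Z$ does not depend on block $b$. As in (U), at most one $b'$ contributes to $Z$, so $0\le Z\le\max_{b'<b}Q_{b'}$. By (3) and (P1), the $b$-summand of $H_3$ compensates for this term. Hence $H$ is convex in $b$.

For the curvature, note that if each coordinate occurs in at most $k$ summands of curvature $L'$, then the sum has curvature at most $kL'$. We use this fact with (4) and the product and chain rules.

- The functions $\sum O_b$, $\sum q^4V_b$ and $H_5$, and each $q^3h(X_{\mathcal G}-1)$, have curvature $O(1)$.
- The function $\sum_{b\in\mathcal G}(O_b-R_b)$ has size $\tilde O(q^5)$, gradient $O(q^{3/2})$ and curvature $O(1)$. So its product with $\chi(X_{\mathcal G})$ has curvature $\tilde O(1)$.
- By (U), the rest of $H_1$ is locally one term $-\chi(X_{\mathcal G})\omega_bQ_b$ per stage, and each coordinate occurs in at most two of these. Here $Q_b\le\Gamma$ and $\|\nabla Q_b\|\le2q$, while $\|\nabla\omega_b\|^2$ and $\|\nabla^2\omega_b\|$ are $O(N/K^2)=O(q^{-5})$. The curvature is $\tilde O(1)$.
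- By (P2), each $\Pi$-term of $H_2$ and $H_4$ has curvature $O(1+\Gamma q^{-5})$. Each coordinate occurs in $\tilde O(1)$ of them.
- By (P2), each $\Pi$-term of $H_3$ has curvature $O(\Gamma/(Kq^4)+\Gamma/K^2+1/K)=\tilde O(q^{-3})$. Each coordinate occurs in at most $N=\tilde O(q^3)$ of them.

All summands have bounded gradients, so $H$ is Lipschitz continuous. □

**Lemma 8.** *We have $H(0)-\inf H\le3\Gamma S$.*

*Proof.* Direct substitution gives $H(0)\le O(q^3)$. By (U), $H_1\ge\sum_bR_b-\Gamma S$.

Let $e_j$ be the offset of flag $j$ plus $\frac12$, and let $e_{J+1}=c$. Lemma 5(i) gives $-R_b\le c$ and $-R_b-e_j\le f_{b,j}$. Since $0\le e_{j+1}-e_j\le D_j$, splitting $-R_b$ at the values $e_j$ yields

$$-R_b\le3q^2+\sum_{j=0}^J\min\{f_{b,j}^+,D_j\}.$$

Fix an interval $I$ of length $2^j$. For each $\beta$, choose the smaller of $X_{I,\beta,0}$ and $X_{I,\beta,1}$, and call its value $s_\beta$. At most one block of $I$ occurs in none of the chosen signals, because all its digits are then determined. Writing $f^-=\max\{-f,0\}$, we obtain

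$$\sum_{b\text{ in }I}\min\{f^+_{b,j},D_j\}\le D_j+D_j\sum_\beta s_\beta+4\nu\sum_{b\text{ in }I}f^-_{b,j}.$$

By (P1), the $(I,\beta)$-term of $H_4$ is at least $D_j(s_\beta-4)$. The $f$-term of $H_5$ is at least $4\nu f^--q$. Therefore

$$\sum_bR_b+H_4+H_5\ge-S\Big(3q^2N+(J+1)qN+\sum_{j=0}^J\frac{q^2}{2^j}(1+16\nu)D_j\Big)=-o(\Gamma)S .$$

Since $H_2,H_3\ge0$, the result follows. □

We now hide all coordinates as in Lemma 6, and regard $H$ as a function of $z$. Let $\Lambda\ge1$ bound both $|H(0)|$ and the Lipschitz constant of $H$, for every choice of true blocks. For a large $\varrho$, put

$$U(z)=\Lambda\big(7\sqrt{\varrho^2+\|z\|^2}-13\varrho\big),\qquad \hat H=H+\Lambda\varrho\,h\Big(\frac{U-H}{\Lambda\varrho}\Big),\qquad F=\hat H+\frac\sigma2\|z\|^2 .$$

Then $\hat H\ge H$, with equality for $\|z\|\le\varrho$. For $\|z\|\ge3\varrho$ we have $\hat H=U-\Lambda\varrho/2$, which carries no hidden information.

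The function $\hat H$ is convex and non-decreasing in $(H,U)$, so it is convex in each block. It is $7\Lambda$-Lipschitz, and its curvature exceeds that of $H$ by at most $O(\Lambda/\varrho)$. Thus, with starting point $0$, the function $F$ satisfies Assumption 1 with

$$L=\tilde O(1),\qquad \kappa=\tilde O(q^5),\qquad\Delta=6\varepsilon S. \tag{6}$$

At an $\varepsilon$-block minimizer, each partial gradient has norm at most $\sqrt{2L\varepsilon}$. Hence $\|z\|\le(7\Lambda+\sqrt{2pL\varepsilon})/\sigma$ there. We take $\varrho$ larger than this bound plus $\Gamma\sqrt{2\lambda}$. This choice does not depend on $d$, and it lets us replace $\hat H$ by $H$ in the next proof.

**Lemma 9.** *At every $\varepsilon$-block minimizer of $F$, some terminal signal is at least $2$.*

*Proof.* We first show that every flag and key is at least $-q^{11/4}$. At a smaller value, the derivative of $H_5$ in that coordinate is at most $1-q^{11/4}$. The derivatives of $H_1$, $H_3$ and the quadratic term are non-positive. Those of $H_2$ and $H_4$ are at most $\tilde O(q^2)$, by (P1) and (P2). This contradicts the bound $\sqrt{2L\varepsilon}=\tilde O(q^{5/2})$.

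Suppose now that all terminal signals are below $2$. Take the last level containing a group $\mathcal G$ with $X_{\mathcal G}\ge2$, and let $b$ be the true block of $\mathcal G$. Every signal that feeds a later level is below $2$. Since $2D_0+2\lambda q\cdot q^{11/4}\le q^4$, the first paragraph implies:

- $f_{b',0}\le q^4$ for all blocks $b'$ in the level of $b$ or later;
- $w_{b'}\le q^4$ for all blocks $b'$ in the stage of $b$.

Consequently $\omega_b=1$, $Q_b=0$, and $V_{b'}=0$ for $b'>b$. Throughout this stage, $W_{b'}=0$ and $Q_{b'}\le4q^4$.

Replace each coordinate $y_i$ of block $b$ by $\max\{y_i,\Gamma/a_i\}$. Now $f_{b,0}=w_b=\Gamma$. No flag or key has grown by more than $2\Gamma$, and no signal has decreased. The terms of $F$ change as follows.

- The summand of $b$ in $H_1$ equals $R'_b$. It falls from at least $-c$ to $-\Gamma$.
- By (U), the summands of $H_1$ with $b'<b$ grow by at most $4q^4$ in total. The remaining summands do not grow.
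- In $H_2$, the $\Pi$-term of $\mathcal G$ remains zero, since $X_{\mathcal G}\ge2$ and $A_{\mathcal G}\le2\Gamma$. The other $\Pi$-terms do not grow. The rest grows by $O(\nu^2q^3\Gamma/D_0)=o(\Gamma)$.
- In $H_3$, all affected $\Pi$-terms remain zero, since $W_b\le\Gamma$, $V_b\le\Gamma/K$, and the other argument vanishes. The rest grows by $O(q^4\Gamma/K)=o(\Gamma)$.
- In $H_4$, each affected term has one argument equal to zero and the other at most $B_j$. So it remains zero.
- The term $H_5$ does not grow, and the quadratic term grows by at most $\sigma\lambda\Gamma^2=o(\Gamma)$.

Hence block $b$ alone decreases $F$ by $(1-o(1))\Gamma>\varepsilon$, a contradiction. □

### 4.4 The Information Obtained by a Query

We disclose the hidden vectors according to the following rule, and we call a coordinate disclosed when its vector is. The stages become *current* one after another. Number the levels of the current stage by $t$ and the queries made during it by $\tau=1,2,\dots$. Put

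$$\theta_t=q\max\{t-q^2/2,0\}.$$

After query $\tau$ is chosen, we disclose in the current stage:

(D1) the first $\tau-\theta_t$ ordinary coordinates of every block of level $t$, if $\tau>\theta_t$;

(D2) all flags $f_{b,j}$ in every interval $I$ of length $2^j$ with $\theta_{1+\max I}<\tau$;

(D3) the next test coordinate, if any, of the last block with $f_{b,0}>3K$ at the query point, if there is such a block.

The stage *ends* after query $\tau=q^3/2$, or after a query that discloses the last test coordinate of a true block, whichever comes first. All its vectors and the identities of its true blocks are then disclosed. In particular, the signals feeding the next stage involve only undisclosed coordinates until the stage ends.

Call a query *regular* if all coordinates that were undisclosed when it was chosen have absolute value at most $1/(2q)$.

**Lemma 10.** *At a regular query, the derivative of $H$ vanishes in every coordinate that is still undisclosed after (D1)–(D3). Moreover, $H$ and $\nabla H$ are unchanged if all blocks of the current and later stages are treated as decoys.*

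*Proof.* Call a level *closed* if it lies in a later stage, or if it is a level $t$ of the current stage with $\theta_t\ge\tau$. The signals feeding a closed level consist of undisclosed coordinates, so they satisfy $|X|\le\frac12$. The same holds for terminal signals. The flags $f_{b,0}$ of a closed level are undisclosed, so its groups have $A_{\mathcal G}=0$.

An undisclosed flag or key occurs only in such signals. By (P1) and the definitions of $\chi$ and $h$, the derivatives through these signals vanish. Its derivatives through $\omega$, $A$, $V$, $W$ and $H_5$ vanish as well. It remains to consider the three chains of a block $b$.

By Lemma 5(ii), no undisclosed coordinate contributes to $\nabla O_b$. This settles the closed levels, where $\chi(X_{\mathcal G})=0$. For the other levels, note that if $i<k$ were both undisclosed when the query was chosen, then $\ell_i-\ell_k\ge2a_i^2-1\ge a_i^2$. So coordinate $k$ contributes to none of the three gradients. We say that $i$ *masks* $k$.

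Let $b$ lie in a level $t$ of the current stage with $i=\tau-\theta_t\ge1$. If flag $j$ is still undisclosed, then $\tau\le\theta_{1+\max I}\le\theta_t+2^jq$, that is, $i\le2^jq$. Thus, when $i\le2^Jq$, ordinary coordinate number $i$, which has just been disclosed, masks all undisclosed coordinates.

When $i>2^Jq$, only test coordinates and the key can be undisclosed. These have $\ell_k<-c$, so they do not contribute to $\nabla R_b$. By (3), the difference $\nabla R'_b-\nabla R_b$ matters only if $f_{b,0}>3K$ and $\omega_b>0$. Then $b$ is the block in (D3). If one of its test coordinates has just been disclosed, that coordinate masks the rest. Otherwise its test was completed earlier, so $b$ is a decoy. Its key has $\ell_k<-c'$ and does not contribute.

Finally, consider a true block of the current or a later stage. Its last test coordinate $k$ was undisclosed when the query was chosen, so $a_k^2-\ell_k\le c'$. By Lemma 5(iii), $m_{c'}$ and $m_\Gamma$ have the same value and gradient. □

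**Theorem 2.** [Lower bound]. *There is an absolute constant $C$ with the following property. Let $\kappa=L/\sigma\ge C$ and $\Delta\ge6\varepsilon$. For every randomized method that makes at most*

$$\frac{\kappa^{3/5}}{(\log\kappa)^C}\cdot\frac\Delta\varepsilon$$

*queries, there is a problem satisfying Assumption 1 on which, with probability at least $1/3$, the output is not an $\varepsilon$-block minimizer.*

*Proof.* Choose the true block of each group uniformly and independently. Suppose that the method makes at most $Sq^3/8$ queries to the function $F$ above. Regard its output as one further query.

Define a *simulated run* as follows. Apply the disclosure rule, treat all blocks of the current and later stages as decoys, and omit the components of $\nabla H$ along undisclosed vectors. This run uses undisclosed vectors only through their inner products with the queries.

By Lemma 6, for large $d$, with probability at least $5/6$ all its queries of norm at most $3\varrho$ are regular. Queries of larger norm have answers that do not depend on $H$. On this event, Lemma 10 and induction show that the real and simulated runs coincide.

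Extend the simulated run by dummy queries until all stages end. Until a stage ends, the run does not depend on which of its blocks are true. Its first $q^3/4$ queries can complete the tests of at most $q/4$ blocks, and each block is true with probability $1/q$. So a given stage ends within $q^3/4$ queries with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$, more than half of the stages last longer than this. The last stage has then not ended when the output is chosen.

Both events hold with probability at least $1/3$. In that case, either the output has norm greater than $3\varrho$, or all its terminal signals are at most $\frac12$. By the choice of $\varrho$ and Lemma 9, it is not an $\varepsilon$-block minimizer.

To match the prescribed parameters, take $S=\lfloor\Delta/(6\varepsilon)\rfloor$, and take the largest $q=2^\nu$ for which the bound on the condition number in (6) is at most $\kappa$. Then $q\ge\kappa^{1/5}/(\log\kappa)^{O(1)}$. Rescaling the values and the variables gives the prescribed $\varepsilon$ and $\sigma$, and it preserves both the condition number and $\Delta/\varepsilon$. □

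## 5 One-Iteration Methods

Call a method *fresh* if it evaluates $\nabla_zG(z,u)$ only at pairs with $u\in\operatorname{argmin}F(z,\cdot)$. The one-iteration method of [1], started from such a pair, is fresh. So is every gradient-based variable projection method [11], whatever momentum, line search or quasi-Newton memory it uses.

For $p=1$, alternating one gradient step with exact minimization reaches an $\varepsilon$-block minimizer within $O(\kappa\Delta/\varepsilon)$ steps. The nested method of Remark 1 needs only $O(\sqrt\kappa\,\Delta/\varepsilon)$. The next result shows that no fresh method can close this gap.

**Theorem 3.** [Necessity of inner iterations]. *Let $p=1$, $\kappa\ge10^4$ and $\Delta\ge10\varepsilon$. Consider a randomized fresh method that uses at most $\kappa\Delta/(2000\varepsilon)$ gradients, and any fixed number of function values and exact minimizations. On some problem satisfying Assumption 1, it fails to return an $\varepsilon$-block minimizer with probability at least $1/2$.*

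*Proof.* By scaling, assume that $L=5$ and $\varepsilon=E/5$, where $E=1/(4\sigma)=\kappa/20$. Put $T=\lfloor(\Delta-E)/9\rfloor$, so that $T\ge\kappa\Delta/(2000\varepsilon)$.

Write $a\vee b=b+h(a-b+\frac12)$. This function is convex and non-decreasing, lies between $\max\{a,b\}$ and $\max\{a,b\}+\frac18$, and equals the maximum when $|a-b|\ge\frac12$. Take hidden coordinates $s_i,w_i$ for $1\le i\le T$, and define

$$H^t=\sum_{i<t}\big[(4-2s_i)\vee(-8)\big]+\big[(-s_t)\vee(-w_t-7)\big]+\sum_{i>t}\big[(-s_i)\vee1\big].$$

Let $g_0$ be the indicator function of $\{0,\dots,T\}$. Put $G(z,t)=H^t+\sigma\|z\|^2$ for $1\le t\le T$, and $G(z,0)=K_0+\frac\sigma2\|z\|^2$ with $K_0\ge0$. Extend $G$ to real $u$ by a smooth partition of unity. Then $F(0,1)\le T$ and $\inf F\ge-8T-E$, so Assumption 1 holds with starting point $(0,1)$.

Choose $K_0$ so large that $F(z,0)>F(z,1)+\varepsilon$ whenever $\frac\sigma2\|z\|^2\le\varepsilon$. Then no $\varepsilon$-block minimizer has $u=0$. Next, choose $\varrho$ so that $F(z,0)<F(z,t)-\varepsilon$ whenever $\|z\|>\varrho$ and $t\ge1$. Outside this ball there are no $\varepsilon$-block minimizers, and fresh gradients carry no information.

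Disclose the vector of $s_k$ at the $k$-th gradient evaluation, and never disclose those of the $w_i$. Suppose that at this evaluation $|s_i|\le\frac12$ for $i\ge k$, and $|w_i|\le\frac12$ for all $i$. Then:

- $H^{t+1}-H^t\ge3-\frac12-\frac12-1>0$ for $k\le t<T$;
- $H^{t+1}-H^t\le-8+\frac18+\frac{15}2<0$ if $s_t\ge6$.

So an optimal $u=t\ge1$ satisfies $t\le k$ and $s_t<6$. The gradient there has no contribution from any $w_i$, or from any $s_i$ with $i>k$.

Function values and exact minimizations depend on the hidden vectors only through the coordinates. Hence the simulation argument of Theorem 2 applies. With probability at least $1/2$, an output of norm at most $\varrho$ has all $|w_i|\le\frac12$.

If such an output has $u=t\ge1$, setting $s_t=w_t=E$ decreases $F$ by at least $E-9-2\sigma E^2=E/2-9>\varepsilon$. So the output is not an $\varepsilon$-block minimizer. □

## 6 Conclusion

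For smooth problems that are strongly convex in each block, the randomized complexity of block-wise minimization is $\kappa^{3/5}\Delta/\varepsilon$ up to logarithmic factors, in the worst case over the number of blocks. A nested method with adaptively stopped AG loops attains it. Methods that re-solve the exact block before every gradient cannot do better than $\kappa\Delta/\varepsilon$.

Our lower bounds use high dimension, and the proof of Theorem 2 uses $\tilde O(\kappa^{3/5}\Delta/\varepsilon)$ blocks. We have not determined the exact dependence on $p$ for fewer blocks, or the optimal exponent for deterministic methods.

## Appendix

We prove (1), following [2]. The AG method starts with $w^0=y^0$ and $t_0=1$, and sets

$$y^{j+1}=w^j-\frac1L\nabla\varphi(w^j),\qquad t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad w^{j+1}=y^{j+1}+\frac{t_j-1}{t_{j+1}}(y^{j+1}-y^j).$$

Convexity and smoothness give $\varphi(y^{j+1})\le\varphi(v)+\frac L2(\|v-w^j\|^2-\|v-y^{j+1}\|^2)$ for every $v$. Take $v=(1-1/t_j)y^j+y/t_j$, and put $\xi^j=t_jw^j-(t_j-1)y^j$. Then

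$$t_j^2\big(\varphi(y^{j+1})-\varphi(y)\big)+\frac L2\|y-\xi^{j+1}\|^2\le(t_j^2-t_j)\big(\varphi(y^j)-\varphi(y)\big)+\frac L2\|y-\xi^j\|^2 .$$

Since $t_0^2-t_0=0$ and $t_j^2-t_j=t_{j-1}^2$ for $j\ge1$, these inequalities telescope. The bound $t_{j-1}\ge j/2$ gives (1). □
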